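# Planting trees in graphs, and telling them apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massoulié, Stephan and Towsley showed that a line planted in $\mathcal G(n,\lambda/n)$, $\lambda>1$, can be detected once it has $\omega(\sqrt n)$ nodes, but cannot be located while it has $o(n)$ nodes. We ask what can be learnt in such a phase about the *shape* of the planted structure: given two forests, can one tell which of them was planted?

We answer this question for forests with $o(n/\ln n)$ nodes in two cases: when components have a bounded number of leaves and $\lambda>1$, and when degrees are at most $\Delta$ and $\lambda>(4\Delta)^3$. The answer depends only on an explicit weighted Euclidean distance $d$ between the subtree counts of the two forests. They are indistinguishable if and only if $d\to0$. They can be told apart with vanishing error if and only if $d\to\infty$, and polynomial time then suffices. In the first case, and in the second when $\lambda>(4\Delta)^{16}$, the total variation distance between the two planted laws is $2\Phi(d/2)-1+o(1)$, where $\Phi$ is the standard normal distribution function. Reconstruction is impossible throughout these regimes.

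The two laws may both be asymptotically singular with respect to the Erdős–Rényi law. We compare them by dividing the generating series of one forest by that of the other, and treating the quotient as a signed planted structure.

## 1 Introduction

We consider a forest superimposed, at a random location, on a sparse Erdős–Rényi graph. Two inference tasks were studied for this model in [1]: deciding whether something was planted, and finding it. A main conclusion of [1] is that they can be far apart. For $\lambda>1$, a line on $K$ nodes with $\sqrt n\ll K\ll n$ is easy to detect, although no positive fraction of it can be recovered. Our subject is a third task, that of recognising what was planted.

One reason to study it comes from the security scenario of [1], in which the planted edges are communications between attackers. An observer who cannot name the attackers may still want to know how they are organised. Do they form a chain or a hierarchy? Is there one group or many cells, and how large are the cells?

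Another reason is methodological. Impossibility of detection is usually proved by a second moment computation under the Erdős–Rényi law. When two forests both have $\omega(\sqrt n)$ edges, each planted law is far from that reference, and such a computation says nothing about the distance between them.

Our results concern forests with $o(n/\ln n)$ nodes, and require $\lambda$ to be large enough in terms of how fast the forests branch. For unions of lines, any $\lambda>1$ suffices. Under these conditions, two shapes can be told apart exactly when they could be by an observer who is given, for each tree $T$, the number of copies of $T$ in the planted forest plus an independent Gaussian error of variance $n\lambda^{e(T)}/|\mathrm{Aut}(T)|$. Under a stronger condition on $\lambda$, which still covers unions of lines for every $\lambda>1$, the optimal error probabilities agree as well.

It follows that the local structure of a tree with $\omega(\sqrt n)$ nodes can be learnt in these regimes, although its nodes cannot be found. On the other hand, subtrees beyond a size of order $\ln n$ are invisible, and so is the removal of any $o(\sqrt n)$ edges.

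Section 2 reviews earlier work and Section 3 states the results. Section 4 introduces the generating series. Sections 5 and 6 give the arguments for impossibility and for the optimal test. Detailed proofs are in the Appendix.

## 2 Related work

The model, and the phase diagram for lines, are from [1]. Detection of general planted subgraphs is studied in [2]. Chen and Li [3] show, in the present model, that low-degree indistinguishability from $\mathcal G(n,\lambda/n)$ implies statistical indistinguishability after noise when the planted graph has small treewidth. Their Fourier weights are the ones that appear in our distance, and their hypothesis forces the planted graph to have $o(\sqrt n)$ edges. In denser graphs, Wee and Mao [4] use a cluster expansion to prove asymptotic normality of the log-likelihood ratio for planted matchings, and [5] finds detection thresholds for planted perfect matchings and spanning trees. In all these works one hypothesis is an Erdős–Rényi graph.

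Testing between two planted laws was studied by Rush, Skerman, Wein and Yang [6], who ask whether dense communities are easier to count than to find. Sharp thresholds for that problem are in [7]. The lower bounds of both papers apply to low-degree polynomials. The recursively defined coefficients of [6], inspired by [8], are those of a quotient of moment generating functions, and are the closest precedent for our division. We divide in the algebra of unlabelled forests, where multiplication is a Markov kernel, and obtain a bound that holds for all tests. We know of no earlier characterisation of which pairs of planted trees can be distinguished.

Several tools are borrowed. The orthogonal expansion in signed subgraph counts is due to Janson [9]. Signed tree counts, evaluated by colour coding [10], were used for correlation testing in [11]. Lemma 7 is Dobrushin's induction for polymer models [12, 13], carried out in a Banach algebra. We identify the likelihood ratio by showing that known statistics exhaust its second moment, as in small subgraph conditioning [14].

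## 3 Model and main results

Fix $\lambda>0$ and let $p=\lambda/n$. For a forest $\Gamma$, let $\mathbb P_\Gamma$ be the law of $G=G_0\cup\sigma(\Gamma)$, where $G_0\sim\mathcal G(n,p)$ and $\sigma:V(\Gamma)\to[n]$ is an independent uniform injection. The set of planted nodes is $\mathcal K=\sigma(V(\Gamma))$. We write $\mathbb P_0$ for the law of $G_0$, and $|\mathbb P-\mathbb P'|_{var}=\sup_B|\mathbb P(B)-\mathbb P'(B)|$. To the detection and reconstruction questions of [1] we add the following one.

**Q3 (Identification).** For which pairs $\Gamma,\Gamma'$ can a test distinguish $\mathbb P_\Gamma$ from $\mathbb P_{\Gamma'}$, and with what error?

For a graph $H$, let $v(H)$, $e(H)$, $c(H)$ and $a(H)$ be its numbers of nodes, edges, components and automorphisms. Trees and subtrees have at least one edge unless stated otherwise. Sums over $T$ run over isomorphism classes of trees, and $X_T(\Gamma)$ is the number of subtrees of $\Gamma$ isomorphic to $T$.

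**Definition.** The *subtree distance* $d=d_n(\Gamma,\Gamma')$ is given by
$$
d^2=\frac1n\sum_T\frac{a(T)}{\lambda^{e(T)}}\big(X_T(\Gamma')-X_T(\Gamma)\big)^2. \tag{1}
$$

**Definition.** Let $M\ge1$ and $\beta>1$. A forest is *$(M,\beta)$-thin* if for every $k\ge1$:

- for each node $u$, the sum of $a(S)$ over the subtrees $S\ni u$ with $k$ edges is at most $M\beta^k$;
- its subtrees with $k$ edges fall into at most $M\beta^k$ isomorphism classes.

Thinness passes to subforests. There are two basic examples.

*Forests of maximum degree $\Delta$ are $(1,4\Delta)$-thin.* Indeed, there are at most $4^k/(k+1)$ trees with $k$ edges, and each has at most $(k+1)\Delta^k$ embeddings that cover $u$.

*Forests whose components have at most $b$ leaves are thin for every $\beta>1$*, with $M=M(b,\beta)$. Indeed, a ball of radius $k$ has at most $bk+1$ nodes, and a subtree is determined by its at most $b$ leaves and has at most $b!$ automorphisms. The number of classes is $O(k^{2b})$. Unions of lines are the case $b=2$.

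Our standing assumption is:

**(H)** The parameters $M,\beta,\lambda$ are fixed. The forests $\Gamma,\Gamma'$ depend on $n$, are $(M,\beta)$-thin, and have at most $K=o(n/\ln n)$ nodes.

**Theorem 1 (Identification).** *Assume (H) and $\lambda>\beta^3$.*

1. *$|\mathbb P_\Gamma-\mathbb P_{\Gamma'}|_{var}\to0$ if and only if $d\to0$.*
2. *If $d=O(1)$, then $\mathbb P_\Gamma$ and $\mathbb P_{\Gamma'}$ are mutually contiguous.*
3. *If $d\to\infty$, a randomised polynomial-time test distinguishes them with high probability.*

| $d\to0$ | $d=\Theta(1)$ | $d\to\infty$ |
|:-:|:-:|:-:|
| No test beats guessing | Guessing can be beaten, but errors do not vanish | Identification easy |

*Table 1: Summary of results under (H), for $\lambda>\beta^3$.*

**Theorem 2 (Optimal error).** *Assume (H) and $\lambda>\beta^{16}$. Then*
$$|\mathbb P_\Gamma-\mathbb P_{\Gamma'}|_{var}=2\Phi(d/2)-1+o(1),$$
*and a randomised polynomial-time test attains the optimal sum of error probabilities, $2\Phi(-d/2)+o(1)$.*

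The next result shows that identification does not proceed by finding the planted nodes. As in [1], the overlap of an estimator $\hat{\mathcal K}$ consisting of $v(\Gamma)$ nodes is $\mathrm{ov}(\hat{\mathcal K})=\mathbb E|\hat{\mathcal K}\cap\mathcal K|$.

**Theorem 3 (Reconstruction).** *Fix $M,\beta$ and $\lambda>\beta^2$. If $\Gamma$ is $(M,\beta)$-thin and $v(\Gamma)=o(n)$, then every estimator satisfies*
$$\mathrm{ov}(\hat{\mathcal K})=O\big(v(\Gamma)^{3/2}/\sqrt n\big)=o(v(\Gamma)).$$

**Corollary 4.** *In (a) and (b), assume (H) and $\lambda>\beta^3$. In (c) and (d), assume only $\lambda>1$.*

*(a) Let $\Gamma$ be an unknown tree with $\omega(\sqrt n)$ nodes, and fix $r\ge1$. The proportion of its nodes whose $r$-neighbourhood in $\Gamma$ is a given rooted tree can be estimated consistently in polynomial time.*

*(b) The variation distance tends to $0$ if $\Gamma'$ is obtained from $\Gamma$ by deleting $o(\sqrt n)$ edges. It also does if $X_T(\Gamma)=X_T(\Gamma')$ for all $T$ with at most $\ln(K^2/n)/\ln(\lambda/\beta^2)+\omega(1)$ edges.*

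*(c) Let $j\ge2$ and $mj=o(n/\ln n)$. Let $\Gamma$ consist of $2m$ lines with $j$ edges, and $\Gamma'$ of $m$ lines with $j-1$ edges and $m$ lines with $j+1$ edges. The variation distance is $2\Phi\big(m/\sqrt{2n\lambda^{j+1}}\big)-1+o(1)$.*

*(d) For a line with $(x+o(1))\sqrt n$ nodes, $|\mathbb P_\Gamma-\mathbb P_0|_{var}\to2\Phi\big(x/\sqrt{2(\lambda-1)}\big)-1$.*

In (c), the two forests can be told apart up to length $j=\ln(m^2/n)/\ln\lambda$, and the transition has bounded width. Part (d) fills in the window between the two high-density phases for lines in [1].

**Remark.** Some lower bound on $\lambda$ is necessary. Let $\lambda<1$ and compare lines with $j=\lceil\sqrt n\rceil$ and $j+1$ edges, so that $d^2\ge2\lambda^{-j-1}/n\to\infty$. Even if the first $j$ edges are revealed, the hypotheses differ only by one random edge at an endpoint. Their variation distance is thus at most that between $\mathrm{Poi}(\lambda)$ and $1+\mathrm{Poi}(\lambda)$, up to $o(1)$, and does not tend to $1$. For unions of lines, the value $1$ therefore cannot be lowered. For general bounded-degree forests we do not claim that the exponents $3$ and $16$ are optimal.

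## 4 Preliminary results

From now on $\lambda>\beta^2$, $n$ is large, and the forests are $(M,\beta)$-thin with at most $K=o(n)$ nodes. Since $K$ is only an upper bound, we may take $K\ge\sqrt n$.

Introduce a commuting variable $y_T$ for each tree $T$. For a forest $H$ without isolated nodes, let $y_H$ be the product of the variables of its components, with $y_\emptyset=1$. We work with real formal series $f=\sum_Hf_Hy_H$. The monomial $y_H$ has *degree* $c(H)$ and *size* $v(H)$. A series has size at most $N$ if all its monomials do. Identifying a set of edges with the graph it spans, define
$$Z_\Gamma=\sum_{F\subset E(\Gamma)}y_F,\qquad\text{so that}\qquad Z_{\Gamma\sqcup H}=Z_\Gamma Z_H.$$

Let $\mathbb Q_N$ be the law of $\mathcal G(N,p)$, with the same $p=\lambda/n$, and let $A_e$ be the edge indicators. For $f$ of size at most $N$, set
$$\Psi_Nf=\sum_Hf_H\,\mathbb E_\sigma\prod_{e\in E(H)}\Big(\frac{A_{\sigma(e)}}p-1\Big),\qquad \mu_N[f]=(\Psi_Nf)\,\mathbb Q_N,$$
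where $\sigma$ is a uniform injection of $V(H)$ into $[N]$. Then $\mu_N[f]$ is a signed measure. Expanding the product gives $\Psi_NZ_H=\mathbb E_\sigma\prod_e(A_{\sigma(e)}/p)$, which is the likelihood ratio for planting $H$ in $\mathcal G(N,p)$. In particular $\mu_n[Z_\Gamma]=\mathbb P_\Gamma$.

Define a Markov kernel $\Pi$ as follows. Given a graph on $[n-K]$, add $K$ new nodes carrying a copy of $\Gamma$, padded with isolated nodes if needed. Add each pair containing a new node as an edge, independently with probability $p$. Finally, relabel all $n$ nodes uniformly at random.

**Lemma 5.** *If $f$ has size at most $n-K$, then $\Pi\,\mu_{n-K}[f]=\mu_n[Z_\Gamma f]$.*

We use two norms on series. Put
$$n'=n-2K,\qquad\lambda'=pn',\qquad w_T=\frac{a(T)}{n'\,\lambda'^{\,e(T)}}.$$
Let $w_H$ be the product of $w_T$ over the components of $H$, and $H!$ the product of the factorials of the multiplicities of their isomorphism classes. Fix $\rho\in(1,2)$ with $\beta\rho^2<\sqrt\lambda$, and let
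$$\|f\|_*^2=\sum_Hf_H^2\,H!\,w_H,\qquad\|f\|_r=\sum_H|f_H|\,r^{c(H)}\rho^{v(H)}\sqrt{w_H}\quad(r>0).$$
The norm $\|\cdot\|_r$ is submultiplicative. If $v(H)\le2K$, then $H!\le c(H)!\le K^{c(H)}$. Hence, for $f$ of size at most $2K$,
$$\|f\|_*\le\|f\|_{\sqrt K},\quad\text{and}\quad\|f\|_*\le\rho^{-K}\|f\|_{\sqrt K}\ \text{ if all monomials of $f$ have size greater than }K. \tag{2}$$

**Lemma 6.** *If $f$ has size at most $N-n'$, then $\|\Psi_Nf\|_{L^2(\mathbb Q_N)}\le\|f\|_*$.*

For $U\subset V(\Gamma)$, let $Z_U$ be the series of the forest induced on $U$. Its constant term is $1$, so it has a formal inverse and a formal logarithm.

**Lemma 7.** *There is a constant $c_0>0$ such that, with $r_0=c_0\sqrt n$,*
$$\|Z_{U\setminus u}/Z_U\|_{r_0}\le\rho\quad\text{for all }u\in U\subset V(\Gamma),\qquad\text{and}\qquad\|\ln Z_\Gamma\|_{r_0}\le K.$$

Finally, only trees of logarithmic size matter in (1). Let
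$$\kappa=\Big\lceil\frac{\ln n}{\ln(\lambda/\beta^2)}\Big\rceil,\qquad\delta^2=\sum_Tw_T\big(X_T(\Gamma')-X_T(\Gamma)\big)^2,$$
and let $d_\kappa^2$ be the part of the sum (1) with $e(T)\le\kappa$.

**Lemma 8.** *Under (H), $d_\kappa^2=d^2+o(1)$ and $\delta^2=(1+o(1))d^2+o(1)$.*

## 5 Proof strategy for impossibility

### 5.1 Identification

The main step is to construct an approximate likelihood ratio between the two planted laws.

**Proposition 9.** *Assume (H), $\lambda>\beta^2$ and $d=O(1)$. There is a real function $h$ on graphs with node set $[n]$ such that*
$$\mathbb E_\Gamma h=1,\qquad\mathbb E_\Gamma h^2\le e^{d^2}+o(1),\qquad\sum_g\big|\mathbb P_{\Gamma'}(g)-h(g)\mathbb P_\Gamma(g)\big|=o(1).$$

The idea is as follows. If $\Gamma'$ were a disjoint union $\Gamma\sqcup H$, Lemma 5 would show that identification is no easier than detection of $H$. In general there is no such $H$, but the quotient $R=Z_{\Gamma'}/Z_\Gamma$ can take the place of $Z_H$. The part of $\ln R$ of degree one has norm $\delta\approx d$. By Lemma 7, the parts of higher degree contribute only $O(K/n)$. Thus $R$, suitably truncated, has bounded norm, even though the norms of $Z_\Gamma$ and $Z_{\Gamma'}$ diverge for large forests. Details are in Appendix B.1.

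By the Cauchy–Schwarz inequality, the Proposition gives, for all events $B$,
$$|\mathbb P_\Gamma-\mathbb P_{\Gamma'}|_{var}\le\tfrac12\sqrt{e^{d^2}-1}+o(1),\qquad\mathbb P_{\Gamma'}(B)\le e^{d^2/2}\sqrt{\mathbb P_\Gamma(B)}+o(1).$$
As $\Gamma$ and $\Gamma'$ play symmetric roles, this proves part 2 of Theorem 1 and the "if" half of part 1.

### 5.2 Reconstruction

The same division applies when one node of the graph is marked. It shows that a mark on a given planted node has, up to a negligible error, a density bounded in $L^2$ with respect to a mark on a random unplanted node. No small set can then be likely to contain that planted node. This yields Theorem 3, whose proof is in Appendix B.2.

## 6 Proof strategy for the optimal test

### 6.1 Signed tree counts

Let $\xi_e=(A_e-p)/(1-p)$ and $\xi_S=\prod_{e\in S}\xi_e$. Let $W_T$ be the sum of $\xi_S$ over the copies $S$ of $T$ in the complete graph on $[n]$. Planted edges have $\xi_e=1$, and the other $\xi_e$ are independent and centred, so
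$$\mathbb E_\Gamma W_T=X_T(\Gamma).$$
Under $\mathbb P_0$, the $\xi_S$ are orthogonal with $\mathbb E_0\xi_S^2=s^{e(S)}$, where $s=p/(1-p)$. The $W_T$ are therefore orthogonal and, writing $(n)_v$ for the falling factorial,
$$\mathrm{Var}_0W_T=\frac{(n)_{v(T)}\,s^{e(T)}}{a(T)}=(1+o(1))\frac{n\lambda^{e(T)}}{a(T)}\quad\text{uniformly for }e(T)\le\kappa. \tag{3}$$
Planting shifts these statistics without changing their fluctuations.

**Lemma 10.** *Assume (H) and $\lambda>\beta^3$. Let $Y=\sum_Tt_TW_T$, where the real coefficients $t_T$ are supported on $(M,\beta)$-thin trees with at most $\kappa$ edges. Then, uniformly in $t$,*
$$\mathbb E\big[(Y(G_0\cup\sigma(\Gamma))-\mathbb E_\Gamma Y-Y(G_0))^2\big]=o(\mathrm{Var}_0Y).$$

From now on we take
$$Y=\sum_{e(T)\le\kappa}\frac{a(T)\,(X_T(\Gamma')-X_T(\Gamma))}{n\lambda^{e(T)}}\,W_T. \tag{4}$$
Then $\mathbb E_{\Gamma'}Y-\mathbb E_\Gamma Y=d_\kappa^2$. By (3) and Lemma 10, $Y$ has variance $(1+o(1))d_\kappa^2$ under both planted laws. Our test decides $\Gamma'$ when $Y$ exceeds the midpoint $y_0$ of the two means.

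**Lemma 11.** *Assume (H) and $\lambda>\beta^3$. A randomised polynomial-time algorithm computes (4) with mean square error $O(1/n)$ under both planted laws.*

If $d\to\infty$, Chebyshev's inequality and Lemma 11 give part 3 of Theorem 1. Moreover, by Cauchy–Schwarz,
$$d_\kappa^4=\Big(\int(Y-y_0)\,d(\mathbb P_{\Gamma'}-\mathbb P_\Gamma)\Big)^2\le\Big((2+o(1))d_\kappa^2+\frac{d_\kappa^4}2\Big)\cdot2\,|\mathbb P_\Gamma-\mathbb P_{\Gamma'}|_{var}.$$
The variation distance is thus at least $d^2/(4+d^2)-o(1)$. This completes the proof of Theorem 1.

### 6.2 The Gaussian limit

**Lemma 12.** *Assume (H), $\lambda>\beta^{16}$ and $d_\kappa>0$. Under $\mathbb P_0$, $Y/\sqrt{\mathrm{Var}_0Y}$ converges in law to $\mathcal N(0,1)$.*

*Proof of Theorem 2.* Passing to subsequences, assume $d\to d_\infty\in[0,\infty]$. Theorem 1 covers the values $0$ and $\infty$. In the remaining case, Lemmas 10 and 12 show that $\tilde Y=(Y-\mathbb E_\Gamma Y)/d_\kappa$ converges in law to $\mathcal N(0,1)$ under $\mathbb P_\Gamma$, and to $\mathcal N(d_\infty,1)$ under $\mathbb P_{\Gamma'}$. The error probabilities of our test therefore sum to $2\Phi(-d_\infty/2)+o(1)$, also when $Y$ is computed as in Lemma 11.

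It remains to evaluate the variation distance. Let $\zeta$ be standard normal, $\varphi(x)=\exp(d_\infty x-d_\infty^2/2)$, and $\varphi_b=\min(\varphi,b)$. For fixed $b$, the function $h$ of Proposition 9 satisfies
$$\mathbb E_\Gamma[h\,\varphi_b(\tilde Y)]=\mathbb E_{\Gamma'}\varphi_b(\tilde Y)+o(1)\to\mathbb E[\varphi(\zeta)\varphi_b(\zeta)].$$
Also $\limsup\mathbb E_\Gamma h^2\le e^{d_\infty^2}=\mathbb E\varphi(\zeta)^2$. Expanding the square gives
$$\limsup_n\mathbb E_\Gamma\big(h-\varphi_b(\tilde Y)\big)^2\le\mathbb E\big(\varphi(\zeta)-\varphi_b(\zeta)\big)^2,$$
and the right-hand side tends to $0$ as $b\to\infty$. Consequently
$$|\mathbb P_\Gamma-\mathbb P_{\Gamma'}|_{var}=\tfrac12\mathbb E_\Gamma|h-1|+o(1)\to\tfrac12\mathbb E|\varphi(\zeta)-1|=2\Phi(d_\infty/2)-1.\qquad\blacksquare$$

## Appendix A. Proof of preliminary results

Summing the first thinness condition over $u$ gives, for any thin forest $\Gamma$,
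$$\sum_{e(T)=k}a(T)X_T(\Gamma)\le v(\Gamma)M\beta^k. \tag{5}$$
The right-hand side thus bounds both the number of subtrees of $\Gamma$ with $k$ edges and the number of embeddings into $\Gamma$ of any given tree with $k$ edges.

### A.1 Proof of Lemma 5

If $f=Z_H$ with $v(H)\le n-K$, both sides equal $\mathbb P_{\Gamma\sqcup H}$. Now $Z_H$ is $y_H$ plus monomials with fewer edges and no more nodes. These $Z_H$ therefore span the series of size at most $n-K$, and linearity concludes. ∎

### A.2 Proof of Lemma 6

The function $\Psi_Ny_H$ is the average of $\prod_{e\in S}(A_e/p-1)$ over the $(N)_{v(H)}/a(H)$ copies $S$ of $H$. These products are orthogonal for distinct edge sets $S$, so
$$\|\Psi_Nf\|_{L^2(\mathbb Q_N)}^2=\sum_Hf_H^2\,\frac{a(H)}{(N)_{v(H)}}\Big(\frac{1-p}p\Big)^{e(H)}.$$
Here $a(H)$ is $H!$ times the product of $a(T)$ over the components, and $(N)_{v(H)}\ge n'^{\,c(H)+e(H)}$. The coefficient of $f_H^2$ is thus at most $H!\,w_H$. ∎

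### A.3 Proof of Lemma 7

By thinness, the subtrees $S$ containing a node $u$ satisfy
$$\sum_{S\ni u}\rho^{e(S)}\|y_S\|_r\le\frac{r\rho M}{\sqrt{n'}}\sum_{k\ge1}\Big(\frac{\beta\rho^2}{\sqrt{\lambda'}}\Big)^k.$$
Since $\lambda'\to\lambda$, we can choose $c_0$ so that this is at most $1-1/\rho$ for $r=r_0$.

We argue by induction on $|U|$. Splitting edge sets according to their component containing $u$, if there is one, gives
$$\frac{Z_U}{Z_{U\setminus u}}=1+f,\qquad f=\sum_{S\ni u,\ V(S)\subset U}y_S\,\frac{Z_{U\setminus V(S)}}{Z_{U\setminus u}}.$$
The last quotient is a telescoping product of $e(S)$ quotients covered by the induction hypothesis. Hence $\|f\|_{r_0}\le1-1/\rho$. The geometric and logarithmic series give $\|(1+f)^{-1}\|_{r_0}\le\rho$ and $\|\ln(1+f)\|_{r_0}\le\ln\rho<1$. The first bound closes the induction. Summing the second as the nodes of $\Gamma$ are removed one by one gives $\|\ln Z_\Gamma\|_{r_0}\le K$. ∎

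### A.4 Proof of Lemma 8

Since $a(T)\ge1$, inequality (5) gives
$$\sum_{e(T)=k}a(T)\big(X_T(\Gamma')-X_T(\Gamma)\big)^2\le(2KM\beta^k)^2. \tag{6}$$
Under (H) we have $\kappa K/n\to0$, so $(n/n')^{\kappa+1}\to1$. By (6), trees with more than $\kappa$ edges contribute
$$O\big((K^2/n)(\beta^2/\lambda)^\kappa\big)=O(K^2/n^2)$$
to both $d^2$ and $\delta^2$. For the other trees, the weights in the two sums differ by the factor $(n/n')^{e(T)+1}=1+o(1)$. ∎

## Appendix B. Detailed proofs of impossibility

### B.1 Proof of Proposition 9

The part of $\ln Z_\Gamma$ of degree one is $\sum_TX_T(\Gamma)y_T$. Therefore
$$R:=Z_{\Gamma'}/Z_\Gamma=\exp(\ell+q),\qquad\ell=\sum_T\big(X_T(\Gamma')-X_T(\Gamma)\big)y_T,$$
where all monomials of $q$ have degree at least two. The norm $\|\cdot\|_r$ of a monomial of degree $k$ is proportional to $r^k$. Lemma 7 thus gives, for $r\le r_0$,
$$\|Z_\Gamma\|_r\le e^{Kr/r_0},\qquad\|R\|_r\le e^{2Kr/r_0},\qquad\|q\|_r\le\varepsilon r^2,\quad\text{where }\varepsilon=2K/r_0^2=o(1). \tag{7}$$
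Let $R^\circ$ consist of the terms of $R$ of size at most $K$.

**The truncation error.** The series $J=Z_{\Gamma'}-Z_\Gamma R^\circ$ has size at most $2K$. It also equals $Z_\Gamma(R-R^\circ)$, so all its monomials have size greater than $K$. By (2), (7) and $\sqrt K=o(r_0)$,
$$\|J\|_*\le\rho^{-K}\|Z_\Gamma\|_{\sqrt K}\|R\|_{\sqrt K}\le\rho^{-K}e^{o(K)}\le\rho^{-K/2}. \tag{8}$$

**The norm of $R^\circ$.** For a series $f$ with parts $f_k$ of degree $k$, set
$$[f_k]=\|f_k\|_*/\sqrt{k!},\qquad|f|_r=\sum_kr^k[f_k].$$
Consider the Hilbert space in which the $y_T$ are orthogonal with squared norms $w_T$. Then $[f_k]$ is the norm of the symmetric $k$-tensor that represents $f_k$, known as the Bombieri norm. A product of series corresponds to a tensor product followed by symmetrisation, which is an orthogonal projection. Hence $|\cdot|_r$ is submultiplicative. Moreover $[\ell^k]=[\ell]^k=\delta^k$, and $|f|_r\le\|f\|_r$ because $[y_H]\le\sqrt{w_H}$.

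It follows that $\|e^\ell\|_*^2=\sum_k\delta^{2k}/k!=e^{\delta^2}$, and that
$$|R-e^\ell|_r=|e^\ell(e^q-1)|_r\le e^{\delta r}\big(e^{\varepsilon r^2}-1\big)\qquad(r\le r_0).$$
For $1\le k\le K$, use this with $r=\sqrt k$ to bound the part of degree $k$. Since $\sqrt{k!}\,k^{-k/2}\le2ke^{-k/2}$,
$$\|(R-e^\ell)_k\|_*\le2\varepsilon k^2\exp\big(-k/2+\delta\sqrt k+\varepsilon k\big).$$
By Lemma 8, $\delta=O(1)$, so these bounds sum to $O(\varepsilon)$. All monomials of $R^\circ$ have degree at most $K$, and deleting monomials decreases $\|\cdot\|_*$. Therefore
$$\|R^\circ\|_*\le e^{\delta^2/2}+O(\varepsilon)=e^{d^2/2}+o(1). \tag{9}$$

**Conclusion.** Draw $g$ from $\mathbb Q_{n-K}$ and obtain $G$ from $g$ through $\Pi$, so that $G$ has law $\mathbb P_\Gamma$. Define
$$h(G)=\mathbb E\big[\Psi_{n-K}R^\circ(g)\mid G\big].$$
Its mean is the constant term of $R^\circ$, which is $1$. Jensen's inequality, Lemma 6 and (9) give $\mathbb E_\Gamma h^2\le e^{d^2}+o(1)$. By Lemma 5,
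$$h\,\mathbb P_\Gamma=\Pi\,\mu_{n-K}[R^\circ]=\mu_n[Z_\Gamma R^\circ]=\mathbb P_{\Gamma'}-\mu_n[J].$$
By Lemma 6 and (8), the total mass of $|\mu_n[J]|$ is at most $\rho^{-K/2}=o(1)$. ∎

### B.2 Proof of Theorem 3

Take $K=\max(v(\Gamma),\lceil\sqrt n\rceil)$. We first extend Section 4 to pairs $(g,x)$, where $x\in[N]$ is a marked node. The reference law is the product of $\mathbb Q_N$ and the uniform law of $x$.

Introduce a variable $z_S$ for each rooted tree $S$, now allowing a single node. The monomial $z_Sy_H$ has size $v=v(S)+v(H)$, and we set
$$\Psi_N(z_Sy_H)(g,x)=\mathbb E_\sigma\Big[\prod_{e\in E(S\sqcup H)}\Big(\frac{A_{\sigma(e)}}p-1\Big)\ \Big|\ \sigma(\text{root})=x\Big].$$
For fixed $x$, distinct monomials involve distinct edge sets, and this one is an average over at least $(N-1)_{v-1}/(a(S)a(H))$ of them. When $v\le N-n'$, its squared norm is therefore at most $\bar w_S\,H!\,w_H$, where $\bar w_S=a(S)\lambda'^{-e(S)}$.

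Give $z_Sy_H$ this weight in $\|\cdot\|_*^2$, and the weight $r^{c(H)}\rho^{v}\sqrt{\bar w_Sw_H}$ in $\|\cdot\|_r$. Then (2) and Lemma 6 hold for series linear in the $z_S$.

For $u\in V(\Gamma)$, let
$$Z_{\Gamma,u}=\sum_{S\ni u}z_S\,Z_{V(\Gamma)\setminus V(S)},$$
where $S$ is rooted at $u$ and may be $\{u\}$. Expanding the product as before shows that $\mu_n[Z_{\Gamma,u}]$ is the law of $(G,\sigma(u))$. Let $\Pi$ carry the mark along. Then Lemma 5 holds for marked series, by the same proof with the $Z_{H,u}$ as spanning family.

Put $R_u=Z_{\Gamma,u}/Z_\Gamma$. By Lemma 7 and thinness, uniformly in $u$,
$$\|R_u\|_{r_0}\le\sum_{S\ni u}\rho^{2v(S)}\sqrt{\bar w_S}\le\rho^2\Big(1+M\sum_{k\ge1}\big(\beta\rho^2/\sqrt{\lambda'}\big)^k\Big)=O(1).$$
Let $R_u^\circ$ be its truncation to size at most $K$. By (2), $\|R_u^\circ\|_*=O(1)$. Exactly as in (8), $\|Z_{\Gamma,u}-Z_\Gamma R_u^\circ\|_*\le\rho^{-K/2}$.

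Now draw $(g,x)$ from the reference law on $n-K$ nodes, and let $(G,x')$ be its image through $\Pi$. Since $x$ is uniform and independent of $G$ and of the relabelling,
$$\mathbb P\big(x'\in\hat{\mathcal K}(G)\big)\le\frac{v(\Gamma)}{n-K}.$$
Lemmas 5 and 6 and the Cauchy–Schwarz inequality give
$$\mathbb P_\Gamma\big(\sigma(u)\in\hat{\mathcal K}\big)\le\mathbb E\big[\Psi_{n-K}R_u^\circ(g,x)\,\mathbf 1_{x'\in\hat{\mathcal K}(G)}\big]+\rho^{-K/2}=O\big(\sqrt{v(\Gamma)/n}\big).$$
Summing over $u$ proves the Theorem. ∎

## Appendix C. Detailed proofs for the test

### C.1 Proof of Lemma 10

Since $\lambda>\beta^3$, we can choose $\gamma>\beta$ and $\theta>1$ with $\theta\gamma\beta^2<\lambda$. Then choose $\eta>0$ with $1+\eta M\sum_{k\ge1}(\beta/\gamma)^k\le\theta$. For a set of edges $F$, let $\omega(F)=\eta^{c(F)}\gamma^{-e(F)}$.

Write $t(S)=t_T$ if the edge set $S$ is a copy of $T$, and $t(S)=0$ if it is not a tree. Let $B$ be the set of planted edges, and evaluate all $\xi_e$ on $G_0$. Then $Y(G)=\sum_St(S)\xi_{S\setminus B}$, so
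$$Y(G)-\mathbb E_\Gamma Y-Y(G_0)=\sum_{U\ne\emptyset,\ U\cap B=\emptyset}\xi_U\sum_{\emptyset\ne F\subset B}t(U\cup F)\ -\sum_{S\cap B\ne\emptyset}t(S)\xi_S. \tag{10}$$
Given $\sigma$, the two sums are orthogonal. Recall that $\mathrm{Var}_0Y=\sum_St(S)^2s^{e(S)}$. Each $S$ with $t(S)\ne0$ shares an edge with $B$ with probability at most $\kappa K/\binom n2$. The second sum in (10) thus has second moment $o(\mathrm{Var}_0Y)$.

For the first sum, fix $U\ne\emptyset$. If $U\cup F$ is connected, each component of $F$ contains a node of $V(U)\cap\mathcal K$, and these nodes are distinct for distinct components. Summing over subtrees $C$ of the planted forest,
$$\sum_{F\subset B:\ t(U\cup F)\ne0}\omega(F)\le\prod_{u\in V(U)\cap\mathcal K}\Big(1+\eta\sum_{C\ni u}\gamma^{-e(C)}\Big)\le\theta^{|V(U)\cap\mathcal K|}.$$
By Cauchy–Schwarz with weights $\omega(F)$, the second moment of the first sum in (10) is at most
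$$\sum_St(S)^2s^{e(S)}\sum_{\emptyset\ne F\subset S}\frac{\mathbb E\big[\theta^{|V(S)\cap\mathcal K|}\mathbf 1_{F\subset B}\big]}{s^{e(F)}\omega(F)}. \tag{11}$$

To bound the expectation we may fix $B$ and embed $S$ uniformly at random. By (5),
$$\mathbb P(F\subset B)\le2n^{-v(F)}\prod_CKM\beta^{e(C)},$$
where $C$ runs over the components of $F$. Once the nodes of $F$ are placed, each further node of $S$ falls in $\mathcal K$ with conditional probability at most $2K/n$. The conditional expectation of $\theta^{|V(S)\cap\mathcal K|}$ is thus at most $\theta^{v(F)}(1+2\theta K/n)^\kappa\le2\theta^{v(F)}$.

Using $s\ge\lambda/n$, the term of $F$ in the inner sum of (11) is at most $4\prod_Cb_C$, where
$$b_C=\frac{\theta KM}{\eta n}\Big(\frac{\theta\gamma\beta}\lambda\Big)^{e(C)}.$$
The tree $S$ is thin, so it has at most $(\kappa+1)M\beta^k$ subtrees with $k$ edges. As $\theta\gamma\beta^2<\lambda$, the sum of $b_C$ over all subtrees $C$ of $S$ is $O(\kappa K/n)=o(1)$. The inner sum in (11) is at most $4(\exp(\sum_Cb_C)-1)=o(1)$, uniformly in $S$. ∎

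### C.2 Proof of Lemma 11

By (5) and $\kappa=O(\ln n)$, the two forests have polynomially many subtrees with at most $\kappa$ edges. These can be listed and sorted by isomorphism class in polynomial time. So (4) has polynomially many nonzero coefficients, which are computable and polynomially bounded. It suffices to approximate each corresponding $W_T$ to any prescribed inverse polynomial accuracy.

Colour $[n]$ uniformly at random with $v=v(T)$ colours. A copy of $T$ receives distinct colours with probability $\pi=v!/v^v\ge e^{-v}$. Let $\widehat W_T$ be $1/\pi$ times the sum of $\xi_S$ over such copies, so that $\mathbb E[\widehat W_T\mid G]=W_T$.

The colour coding dynamic programme [10, 11] computes $\widehat W_T$ in time $2^{O(v)}n^{O(1)}$. It builds $T$ by attaching one branch at a time, and stores the weighted sum of embeddings for each image of the root and each set of colours used.

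Given $\sigma$ and the colouring, expand $W_T$ and $\widehat W_T$ in the orthogonal family $\xi_U(G_0)$. Each coefficient of $\widehat W_T$ lies between $0$ and $1/\pi$ times the corresponding coefficient of $W_T$. Hence $\mathbb E\widehat W_T^2\le e^{2v}\,\mathbb EW_T^2$, which is polynomially bounded by (3), (5) and Lemma 10. Averaging over polynomially many independent colourings gives the required accuracy. ∎

### C.3 Proof of Lemma 12

Let $\chi_e=\xi_e/\sqrt s$. These variables are independent and centred, have variance $1$, and satisfy $|\chi_e|\le p^{-1/2}$. Thus
$$\mathbb E|\chi_e|^{j}\le p^{1-m/2}\qquad\text{whenever }0\le j\le m\text{ and }m\ge2. \tag{12}$$
Write $Y/\sqrt{\mathrm{Var}_0Y}=\sum_S\alpha(S)\chi_S$, and let $\alpha_T^2$ be the sum of $\alpha(S)^2$ over the copies of $T$, with $\alpha_T\ge0$. Then $\sum_T\alpha_T^2=1$. By the second thinness condition, at most $2\kappa M\beta^\kappa$ of the $\alpha_T$ are nonzero. Hence, for $S$ a copy of $T$,
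$$\sum_{T'}\alpha_{T'}\le(2\kappa M\beta^\kappa)^{1/2},\qquad|\alpha(S)|=\alpha_T\sqrt{\frac{a(T)}{(n)_{v(T)}}}\le2\alpha_T\,a(T)\,n^{-v(T)/2}. \tag{13}$$

**A sum over quadruples.** For trees $S_1,\dots,S_4$ in the complete graph, let $m_e$ be the number of them that contain $e$. Set
$$\Theta=\sum\ \prod_{i=1}^4|\alpha(S_i)|\prod_{e\in E(H)}p^{1-m_e/2},$$
where the sum is over quadruples whose union $H$ is connected and has $m_e\ge2$ for all its edges. We show that $\Theta\to0$.

Fix the classes $T_1,\dots,T_4$, and sum over embeddings instead of copies. This cancels the factors $a(T_i)$ in (13). Group the embeddings by their *pattern*, which records the nodes of the $T_i$ that have the same image. A pattern with union $H$ is realised at most $n^{v(H)}$ times. Since $\lambda>1$ and $m_e\ge2$,
$$\prod_ep^{1-m_e/2}\le n^{\sum_ie(T_i)/2-e(H)}.$$
The pattern therefore contributes at most $16\,n^{-1-\nu}\prod_i\alpha_{T_i}$, where $\nu=e(H)-v(H)+1$ is the number of independent cycles of $H$.

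A pattern is determined by its restrictions to the six pairs $i<j$. Let $b_{ij}$ be the number of components of $S_i\cap S_j$, isolated nodes included. If $b_{ij}\ge1$, then $S_i\cup S_j$ has $b_{ij}-1$ independent cycles. Hence
$$\nu\ge\frac16\sum_{i<j}(b_{ij}-1)_+.$$

A component with $k\ge0$ edges is specified by a subtree of $T_i$ and an embedding of it into $T_j$. By (5) there are at most $((\kappa+1)M\beta^k)^2$ choices. The components have at most $\kappa$ edges in total, and there are at most $(\kappa+1)^b$ sequences of $b$ component sizes. So at most $L^b\beta^{2\kappa}$ restrictions have $b_{ij}=b$, where $L=M^2(\kappa+1)^3$. Altogether,
$$\Theta\le\frac{16}n\Big(\sum_T\alpha_T\Big)^4\Big(\beta^{2\kappa}\sum_{b\ge0}L^bn^{-(b-1)_+/6}\Big)^6=O\Big(\frac{\kappa^{20}\beta^{14\kappa}}n\Big).$$
This tends to $0$, because $\lambda>\beta^{16}$ means $14\ln\beta<\ln(\lambda/\beta^2)$.

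**The martingale.** We use the Heyde–Brown inequality [15]. If martingale differences $U_i$ satisfy $\sum_i\mathbb EU_i^2=1$, and $V$ is the sum of their conditional variances, then for an absolute constant $C$,
$$\sup_x\Big|\mathbb P\Big(\sum_iU_i\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_i\mathbb EU_i^4+\mathrm{Var}\,V\Big)^{1/5}.$$
Order the pairs of nodes, and take
$$U_e=\chi_eD_e,\qquad D_e=\sum_{S:\ \max S=e}\alpha(S)\chi_{S\setminus e},\qquad\text{so that}\quad V=\sum_eD_e^2.$$

The expansion of $\sum_e\mathbb EU_e^4$ runs over quadruples with a common last edge, whose union is thus connected. A term vanishes if some edge belongs to exactly one of the four trees. By (12), $\sum_e\mathbb EU_e^4\le\Theta$.

The expansion of $\mathrm{Var}\,V$ has the terms
$$\prod_i\alpha(S_i)\ \mathrm{Cov}\big(\chi_{S_1\setminus e}\chi_{S_2\setminus e},\ \chi_{S_3\setminus e'}\chi_{S_4\setminus e'}\big),$$
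with $e=\max S_1=\max S_2$ and $e'=\max S_3=\max S_4$. The covariance vanishes if the union is disconnected, by independence. It also vanishes if some edge belongs to exactly one tree, since such an edge is neither $e$ nor $e'$. Otherwise, (12) bounds its absolute value by $2\prod_{f\in E(H)}p^{1-m_f/2}$. Hence $\mathrm{Var}\,V\le2\Theta$, and the Lemma follows. ∎

### C.4 Proof of Corollary 4

(a) Thinness bounds the degrees, because a star with $k\ge2$ edges has $k!$ automorphisms. There are thus finitely many possible $r$-neighbourhoods. The matrix that counts root-preserving embeddings between rooted trees of this bounded depth and degree is triangular, with nonzero diagonal. Inverting it, and summing over the root, expresses the number of nodes with a given neighbourhood as a fixed finite linear combination of the $X_T(\Gamma)$. Also $v(\Gamma)=e(\Gamma)+1$, and $e(\Gamma)$ is one of these counts.

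Any fixed $T$ is thin after increasing $M$. By (3) and Lemma 10, $W_T$ estimates $X_T(\Gamma)$ without bias and with variance $O(n)=o(v(\Gamma)^2)$. It is computable in polynomial time by direct summation.

(b) If $m$ edges are deleted, thinness at one endpoint of each gives
$$\sum_{e(T)=k}a(T)\,|X_T(\Gamma')-X_T(\Gamma)|\le mM\beta^k,$$
so $d^2=O(m^2/n)$. If the counts agree up to $k$ edges, (6) gives $d^2=O\big((K^2/n)(\beta^2/\lambda)^k\big)$. In both cases $d\to0$, and Theorem 1 applies.

(c) Choose $\beta>1$ with $\beta^{16}<\lambda$, so that Theorem 2 applies to unions of lines. A line with $j$ edges contains $(j-k+1)_+$ lines with $k$ edges. The counts of $\Gamma$ and $\Gamma'$ therefore differ only for $k=j+1$, and there by $m$. Thus $d^2=2m^2/(n\lambda^{j+1})$.

(d) Apply Theorem 2 with $\Gamma'$ empty. Then
$$d^2=\frac2n\sum_{k\ge1}\lambda^{-k}\,(v(\Gamma)-k)_+^2\to\frac{2x^2}{\lambda-1}.\qquad\blacksquare$$
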